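# How Far Freedom Goes: Minimax Regret of Classical and Quantum Reinforcement Learning for Every Simulator Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambainis, Doriguello, and Lim introduced a reinforcement learning model in which $\tau$ online steps earn $O(\tau^\beta)$ regret-free calls to a classical or quantum simulator, and asked for regret lower bounds. We determine the minimax regret for every budget $\beta>0$. For time-dependent finite-horizon Markov Decision Processes (MDPs), our bounds match in all parameters, up to polylogarithmic factors, for classical agents and for quantum agents that keep either no quantum memory or unlimited quantum memory between offline phases. Without such memory, a quantum advantage appears exactly when $\beta>1/2$, and for $1/2\le\beta\le1$ the regret is $\sqrt{HA}\,(SH)^\beta T^{1-\beta}$, polynomially below the previous upper bound. For intermediate amounts of memory our bounds match up to a further factor of at most $\sqrt H$. For time-independent MDPs we obtain the optimal dependence on $S$, $A$, $T$, and memory. Our lower bound also shows that searching $A$ items in rounds of $q$ queries, with a $d$-dimensional register kept between rounds, takes $\Theta(\sqrt A+A/(q\sqrt d))$ queries.

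## 1 Introduction

In reinforcement learning (RL), an agent acts in an unknown MDP with $S$ states and $A$ actions. Its regret is the reward lost over $T$ steps relative to an optimal policy, and classically it grows as $\sqrt T$ [2]. Quantum subroutines estimate means and search quadratically faster, but they make coherent sequences of oracle calls, for which regret has no obvious meaning.

Ambainis, Doriguello, and Lim [1] addressed this by alternating classical online phases with regret-free offline phases. An online phase of length $\tau$ pays for $O(\tau^\beta)$ simulator calls. They obtained $\operatorname{poly}\log T$ regret for $\beta\ge1$ quantumly and for $\beta\ge2$ classically, and left lower bounds open.

In this work we prove such lower bounds and give improved algorithms that meet them. The answer depends on a resource that the algorithms of [1] do not use: the dimension $d$ of the quantum memory that survives an online phase.

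1. Both thresholds of [1] are exact when $d=1$, and their classical bounds cannot be improved for $1\le\beta\le2$.
2. For $d=1$, their linear dependence on $S$ is optimal only at $\beta=1$. The true dependence is $S^{\max\{\beta,1/2\}}$ below that value and $S^{1/\beta}$ above it.
3. For $1/2\le\beta<1$, memory replaces $T^{1-\beta}$ by $(T/\sqrt d)^{1-\beta}$. If $d\ge2$, this polynomial growth stops at a level independent of $T$.

### 1.1 Preliminaries

**Notations:** Let $[n]:=\{1,\dots,n\}$ and $\operatorname{sp}(u):=\max u-\min u$. The notation $\widetilde O(\cdot)$ hides polylogarithmic factors in $S,A,H,T,1/\epsilon,1/\delta$. Constants and powers of logarithms may depend on $\beta$.

**Quantum Preliminaries:** The classical oracle $\mathcal C_p$ returns a sample from $p_h(\cdot|s,a)$. The quantum oracle is any unitary satisfying
$$\mathcal Q_p|h,s,a\rangle|\bar0\rangle=\sum_{s'}\sqrt{p_h(s'|s,a)}\,|h,s,a\rangle|s'\rangle ,$$
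where the step $h$ is omitted for time-independent MDPs. A *query* is a possibly controlled call to $\mathcal Q_p$ or $\mathcal Q_p^\dagger$. An *instance* is an MDP together with such a unitary.

**MDP Preliminaries:** Rewards are known and lie in $[0,1]$. A finite-horizon policy is a sequence of $H$ decision rules, with value functions $V_h^\pi$. In the infinite-horizon settings we identify a decision rule $\pi$ with its stationary policy, which has discounted value $V^{\pi,\gamma}$ or gain $g^\pi$. A star denotes the optimum. Undiscounted MDPs are weakly communicating, with optimal bias $h^*$ and $\operatorname{sp}(h^*)\le\Lambda$. We treat four settings together.

| Setting | $N$ | $H$ stands for | Loss of $\pi$ at $s$ |
|---|---|---|---|
| Finite-horizon, time-dependent | $SH$ | $H$ | $(V_1^*-V_1^\pi)(s)/H$ |
| Finite-horizon, time-independent | $S$ | $H$ | $(V_1^*-V_1^\pi)(s)/H$ |
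| Discounted | $S$ | $\Gamma=(1-\gamma)^{-1}$ | $(V^{*,\gamma}-V^{\pi,\gamma})(s)/\Gamma$ |
| Undiscounted | $S$ | $\Lambda$ | $g^*-g^\pi(s)$ |

We assume $S\ge3$, $A\ge2$, $\Gamma,\Lambda\ge2$, and $H\ge4$ for finite horizons. The optimal Bellman operator $\mathcal L$ is a *$J$-stage $\nu$-span contraction* if $\operatorname{sp}(\mathcal L^Ju-\mathcal L^Jv)\le\nu\operatorname{sp}(u-v)$ for all $u,v$, where $\nu<1$. Taking $u=h^*$ and $v=0$ then gives
$$\operatorname{sp}(h^*)\le J/(1-\nu).\tag{1}$$

## 2 Computing optimal policies in rounds

The classical sample complexity of computing near-optimal policies is well understood [3–5]. Quantum algorithms were given in [1, 6, 7], and the best finite-horizon bound is Doriguello's $\widetilde O(H^{2.5}S\sqrt A/\varepsilon)$ for an $\varepsilon$-optimal policy [8]. These works count only the total number of queries. For regret, it also matters how the queries are grouped.

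An *algorithm with memory $d$* keeps an unlimited classical transcript and a quantum register of dimension $d$. Depending on the transcript, it repeatedly performs one of two operations.

- A *sample* is one call to $\mathcal C_p$.
- A *round* is a circuit with a chosen number $q\ge0$ of queries, acting on the register and any number of ancillas. At its end, everything except a $d$-dimensional register is measured.

Thus $d=1$ means no quantum memory, and $d=\infty$ means no restriction. We write $D:=\min\{d,A\}$.

### 2.1 Lower bound

For $d=1$ and a fixed cap on $q$, Sun and Zheng [9] determined the complexity of search. Ambainis, Gilyén, and Kokainis [10], the closest work to this section, did so for phase estimation, amplitude estimation, and two-level AND-OR trees. Mixtures of classical and quantum queries are treated in [11, 12]. We need a bound that covers many searches at once, weakly marked items, rounds of arbitrary lengths, and memory.

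Given $\eta>0$, let a sample have *cost* $\eta^2/A$, and let a round with $q$ queries have cost $\varphi(\eta q)$, where
$$\varphi(x):=\min\left\{\frac{x}{\sqrt A},\ \frac{x\sqrt{d-1}+x^2\sqrt d}{A}\right\}.\tag{2}$$
For $d=\infty$ only the first term is used.

**Result 1.** *Fix one of the four settings and $\epsilon\in(0,1]$, and let $\eta=\epsilon/\sqrt H$. There is a distribution over instances on which every algorithm with memory $d$ whose total cost never exceeds $2^{-17}N$ outputs a policy of expected loss at least $\epsilon/384$. The loss is taken at a fixed initial state for finite horizons, and is minimised over states otherwise. The undiscounted instances are $1$-stage $(1-1/\Lambda)$-span contractions.*

*Proof.* See Appendix A. ∎

The proof follows the overlap between neighbouring instances, as in the adversary method [13], along the tree of transcripts. Such trees are used in [10] and, with unnormalised memory states at their nodes, in [15]. The memory enters through one observation. At a given node, the states of all neighbouring instances lie in the same $d$-dimensional space, and only $d-1$ of its directions are orthogonal to the reference state. These directions have total query weight at most $d-1$ over all state-action pairs.

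### 2.2 Upper bounds

**Result 2.** *For a time-dependent finite-horizon MDP and $\epsilon\in(0,1]$, an algorithm with memory $d$ can output a policy of loss at most $10\epsilon$ at every state, with probability $1-\delta$, using any one of the following:*

- *(a) $\widetilde O(HNA/\epsilon^2)$ samples;*
- *(b) $\widetilde O(N\sqrt D)$ rounds of $\widetilde O(\sqrt{HA/D}/\epsilon)$ queries each;*
- *(c) if $d\ge2$, $\widetilde O(HNA/(\epsilon\sqrt D))$ rounds of $\widetilde O(1)$ queries each.*

*Proof.* See Appendix B. ∎

Part (a) is known [4], and the total number of queries in (b) is that of [8]. The new content is the division into rounds. In (b) the memory indexes a block of actions, and each round searches inside a block. In (c) it holds an action index and one qubit, on which a mean accumulates as a phase.

### 2.3 Unstructured search

The same arguments extend the search bound of [9, 10] from $d=1$ to every $d$.

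**Result 3.** *With memory $d$ and rounds of at most $q$ queries, deciding with error $1/3$ whether none or exactly one of $A$ items is marked takes $\Theta\big(\sqrt A+\frac{A}{q\sqrt d}\big)$ queries.*

*Proof.* See Appendix B.3. ∎

## 3 Online learning of MDPs

Without a simulator, the minimax regret for time-dependent finite-horizon MDPs is $\widetilde\Theta(\min\{T,\sqrt{HNAT}\})$ [17]. Quantum regret lower bounds are known for bandits in which every query incurs regret [18]. Neither kind of lower bound applies when queries are regret-free.

### 3.1 The RL model

We use the model of [1], with a constant $\kappa\ge1$ for its $O(\cdot)$.

1. **Online phase:** the agent interacts classically with the MDP, for as many steps as it chooses.
2. **Offline phase:** after an online phase of $\tau$ steps, a classical agent takes at most $\kappa\tau^\beta$ samples, and a quantum agent runs one round of at most $\kappa\tau^\beta$ queries.

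As in [1], the agent may switch phases at any step. A quantum agent has memory $d$.

For finite horizons, $T$ is a multiple of $H$, the policy $\pi^{(k)}$ is fixed at the start of episode $k$, and
$$\operatorname{Regret}_H(T):=\sum_{k\le T/H}\big(V_1^*-V_1^{\pi^{(k)}}\big)(s_1^{(k)}).$$
For infinite horizons we use the forms appearing in the proofs of [1]. If $\pi_t$ is the decision rule at step $t$, then
$$\operatorname{Regret}^\gamma_\infty(T):=\sum_{t\le T}\big(V^{*,\gamma}-V^{\pi_t,\gamma}\big)(s_t),\qquad \operatorname{Regret}_\infty(T):=\sum_{t\le T}\big(g^*-g^{\pi_t}(s_t)\big).$$
The *minimax regret* is the infimum over agents of the supremum over instances of the expected regret.

### 3.2 Our regret bounds

Let $b:=\max\{\beta,1/2\}$ and $\bar\beta:=\max\{\beta,1\}$. For classical agents define
$$R:=\begin{cases}\sqrt{HNA}\;T^{1-\bar\beta/2}&\text{if }\beta\le2,\\ (HNA)^{1/\beta}&\text{if }\beta\ge2.\end{cases}$$
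For quantum agents define
$$R:=\begin{cases}\min\left\{\sqrt{HA}\,N^b\left(\dfrac{T}{\sqrt D}\right)^{1-b},\ NA\sqrt{\dfrac{H}{D-1}}\right\}&\text{if }\beta<1\text{ and }d<\infty,\\[2mm] \big(N\sqrt{HA}\big)^{1/\bar\beta}&\text{otherwise.}\end{cases}\tag{3}$$
The second term of the minimum is infinite when $d=1$.

**Table 1.** The rate $R$ in the three basic versions of the model.

| Budget | Classical | Quantum, $d=1$ | Quantum, $d=\infty$ |
|---|---|---|---|
| $0<\beta\le1/2$ | $\sqrt{HNAT}$ | $\sqrt{HNAT}$ | $N\sqrt{HA}$ |
| $1/2\le\beta\le1$ | $\sqrt{HNAT}$ | $\sqrt{HA}\,N^\beta T^{1-\beta}$ | $N\sqrt{HA}$ |
| $1\le\beta\le2$ | $\sqrt{HNA}\,T^{1-\beta/2}$ | $(N\sqrt{HA})^{1/\beta}$ | $(N\sqrt{HA})^{1/\beta}$ |
| $\beta\ge2$ | $(HNA)^{1/\beta}$ | $(N\sqrt{HA})^{1/\beta}$ | $(N\sqrt{HA})^{1/\beta}$ |

#### Time-dependent finite-horizon MDPs

**Result 4.** *Let $N=SH$. For every $\beta>0$ and every $d$, the minimax regret is $\Omega(\min\{T,H+R\})$. It is also $\widetilde O(\min\{T,H+R\})$, with one exception: if $\beta<1$ and $1<d<\infty$, the second term of the minimum in (3) is multiplied by $\sqrt H$ in the upper bound.*

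*Proof.* We start with the lower bound. Define
$$\mathcal E(t):=\begin{cases}\sqrt{HNA}\;t^{-\bar\beta/2}&\text{classical},\\ \min\left\{\sqrt{\frac{HA}{D}}\Big(\frac{N\sqrt D}{t}\Big)^{b},\ \frac{NA}{t}\sqrt{\frac H{D-1}}\right\}&\text{quantum, }\beta<1,\ d<\infty,\\ N\sqrt{HA}\;t^{-\bar\beta}&\text{quantum, otherwise.}\end{cases}$$
Fix $t\in[T]$, and set $c=2^{-19}\kappa^{-2}$, $\epsilon=c\min\{1,\mathcal E(t)\}$, and $\eta=\epsilon/\sqrt H$. The first $t$ steps of an agent form an algorithm with memory $d$, in which each online step is a sample. The phase lengths sum to at most $t$, so there are at most $\kappa t^{\bar\beta}$ offline calls. We bound the total cost in three cases.

- For a classical agent it is at most $2\kappa t^{\bar\beta}\eta^2/A\le2\kappa c^2N$.
- For a quantum agent with $\beta\ge1$ or $d\ge A$, we have $\mathcal E(t)\le\sqrt2N\sqrt{HA}\,t^{-\bar\beta}$. By the first term of (2), the cost is at most $2\kappa t^{\bar\beta}\eta/\sqrt A\le3\kappa cN$.
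- Otherwise let $y=\eta\sqrt{d/A}\le1$. Since $1\le1/b\le2$, we have $\min\{z,z^2\}\le z^{1/b}$ for $z\ge0$. A round following $\tau$ steps has $q\le\kappa\tau^b$, so
$$\varphi(\eta q)\le\frac{q\eta\sqrt{d-1}}A+\frac{\min\{qy,(qy)^2\}}{\sqrt d}\le\tau\left(\frac{\kappa\eta\sqrt{d-1}}A+\frac{\kappa^2y^{1/b}}{\sqrt d}\right).$$
A sample costs $y^2/d\le y^{1/b}/\sqrt d$. The choice of $\epsilon$ gives $t\eta\sqrt{d-1}/A\le cN$ and $ty^{1/b}/\sqrt d\le cN$, so the total is at most $3\kappa^2cN$.

In every case the cost is below $2^{-17}N$. Result 1 therefore applies, with the same distribution, to each of the $\lceil t/H\rceil$ episodes that start within the first $t$ steps. The expected regret is at least
$$\frac{c}{384}\max\{t,H\}\min\{1,\mathcal E(t)\}.\tag{4}$$
Taking $t=1$ gives $\Omega(H)$. If $\mathcal E(t)=Ct^{-\chi}$ with $\chi>1$, take $t=\min\{T,\lfloor C^{1/\chi}\rfloor\}$. In all other cases take $t=T$. This gives $\Omega(\min\{T,R\})$.

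For the upper bound, suppose that for all $\epsilon\le1$ an algorithm from Result 2 can be completed within $\widetilde O((C/\epsilon)^{1/\chi})$ online steps. Following the doubling scheme of [1], run it for $\epsilon=2^{-1},\dots,2^{-\lceil\log_2T\rceil}$ with $\delta=T^{-2}$, and start every episode with the latest policy. The episodes that start during the run with parameter $\epsilon$ have loss at most $20\epsilon$. They contribute
$$O(\epsilon H)+\widetilde O\big(\epsilon\min\{T,(C/\epsilon)^{1/\chi}\}\big).$$
Failures and the episodes after the last run contribute $O(1)$. Hence the expected regret is $\widetilde O(H+CT^{1-\chi})$ if $\chi\le1$, and $\widetilde O(H+C^{1/\chi})$ if $\chi\ge1$. It never exceeds $T$.

A phase of $\lceil q^{1/\beta}\rceil$ steps pays for $q$ calls, which gives four schedules.

1. Run (a), in a single offline phase if $\beta\ge1$ and with one sample after every step otherwise. Then $C=\sqrt{HNA}$ and $\chi=\bar\beta/2$. A quantum agent can do the same by measuring its queries.
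2. Run (b) for memory $1$, in a single phase if $\beta\ge1$, or with one query after every step if $\beta<1$ and $d=\infty$. Then $C=N\sqrt{HA}$ and $\chi=\bar\beta$.
3. Run (b) with one round per phase. Then $C=\sqrt{HA/D}\,(N\sqrt D)^\beta$ and $\chi=\beta$.
4. If $d\ge2$, run (c) with one round per phase. Then $C=HNA/\sqrt D$ and $\chi=1$.

These give every claimed term except the first term of (3) for $\beta<1/2$. For $d=1$ that term comes from schedule 1. For $d\ge2$ it equals $\sqrt{T\cdot HNA/\sqrt D}\ge\min\{T,HNA/\sqrt D\}$, so schedule 4 attains it. ∎

#### Time-independent MDPs

**Result 5.** *Let $N=S$. For every $\beta>0$ and every $d$, the minimax regret is*
$$\Omega(\min\{T,H+R\}),\qquad\Omega(\Gamma\min\{T,R\}),\qquad\Omega(\min\{T,R\})$$
*in the finite-horizon, discounted, and undiscounted settings, respectively. These bounds are tight up to polylogarithmic factors in the following cases:*

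- *(i) for classical agents in both infinite-horizon settings;*
- *(ii) for all agents when $H$ or $\Gamma$ is constant;*
- *(iii) for all agents on undiscounted $J$-stage $\nu$-span contractions with constant $J$ and $\nu\ge1/2$, where $\Lambda$ is constant by (1).*

*Proof.* The cost calculation in Result 4 does not depend on the setting. For infinite horizons, apply Result 1 to each of $\pi_1,\dots,\pi_t$. This gives (4) with $t$ in place of $\max\{t,H\}$, multiplied by $\Gamma$ in the discounted case. For (iii), use the instances with $\Lambda=2$.

For (i), a policy of loss $\epsilon$ at every state can be found with high probability from $\widetilde O(\Gamma SA/\epsilon^2)$ samples [4] or $\widetilde O(\Lambda SA/\epsilon^2)$ samples [5], for every $\epsilon\in(0,1]$. Use these algorithms in schedule 1. For constant $H$, use Result 4.

In the remaining cases, apply Result 2 with a horizon $H'=O(\log T)$ and play the first decision rule $\pi_1$ of its output.

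For discounted MDPs, use the rewards $\gamma^{h-1}r$. The optimal action-value of $\pi_1(s)$ is then within $10\epsilon H'+\Gamma\gamma^{H'}$ of $V^{*,\gamma}(s)$ at every $s$, and this quantity bounds the loss of $\pi_1$.

For undiscounted MDPs, let $u=\mathcal L^{H'-1}0$. The Bellman operator of $\pi_1$ satisfies $\mathcal L_{\pi_1}u\ge\mathcal Lu-10\epsilon H'$. Since $g^*\le\max(\mathcal Lu-u)$ and $g^{\pi_1}\ge\min(\mathcal L_{\pi_1}u-u)$, the loss is at most $10\epsilon H'+\nu^{\lfloor(H'-1)/J\rfloor}$.

Both losses are $\widetilde O(\epsilon)+O(1/T)$, so all four schedules apply. ∎

For $1/2<\beta<1$, the best finite-horizon bound obtainable from the scheme of [1], using the algorithm of [8], is $\widetilde O(H^{3/2}S\sqrt A\,T^{1-\beta})$. Result 4 improves it by a factor $(SH)^{1-\beta}$ without any quantum memory. The budget is concave, so it pays to give each state its own phases. Dividing a phase further loses more coherence than it gains in queries.

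One could instead forbid any gain from short phases, by allowing only $\kappa t^\beta$ queries in total during the first $t$ steps, with $\beta\le1$. The cost is then at most $T\eta^2/A+\kappa T^\beta\eta/\sqrt A$. For every $d$, Result 1 gives regret
$$\Omega\big(\min\{T,\ \sqrt{HNAT},\ N\sqrt{HA}\,T^{1-\beta}\}\big).$$
For time-dependent MDPs this is also tight, by [17] and Result 2(b).

## 4 Conclusions and future work

Polylogarithmic regret in $T$ is possible exactly when $\beta\ge2$ for classical agents, exactly when $\beta\ge1$ for quantum agents without quantum memory, and for every $\beta>0$ otherwise. The window $\beta\in[1,2)$ of exponential quantum advantage, which [1] identified by comparing upper bounds, is thus a true separation. It widens to $(0,2)$ when $d\ge2$.

Two gaps remain, both only in the horizon. One is the factor $\sqrt H$ in Result 4 for intermediate memory. The other is the horizon dependence of the quantum regret for time-independent MDPs. Our quantum upper bound for undiscounted MDPs also keeps the span-contraction assumption of [1].

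## References

1. A. Ambainis, J. F. Doriguello, D. Lim. A bit of freedom goes a long way: classical and quantum algorithms for reinforcement learning under a generative model. arXiv:2507.22854.
2. T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
3. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
4. G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.
5. M. Zurek, Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.
6. D. Wang, A. Sundaram, R. Kothari, A. Kapoor, M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021.
7. B. Luo, Y. Huang, J. Allcock, X. Lin, S. Zhang, J. C. S. Lui. Quantum algorithms for finite-horizon Markov decision processes. *ICML*, 2025.
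8. J. F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826.
9. X. Sun, Y. Zheng. Hybrid decision trees: longer quantum time is strictly more powerful. arXiv:1911.13091.
10. A. Ambainis, A. Gilyén, M. Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803.
11. A. Rosmanis. Hybrid quantum-classical search algorithms. arXiv:2202.11443.
12. Y. Hamoudi, Q. Liu, M. Sinha. The NISQ complexity of collision finding. *Eurocrypt*, 2024.
13. A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
14. C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
15. S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. *FOCS*, 2021.
16. L. G. Valiant, V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.
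17. Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.
18. M. Liu, Z. Li, J. C. S. Lui. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319.
19. R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.
20. G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
21. A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019.
22. D. Motlagh, N. Wiebe. Generalized quantum signal processing. *PRX Quantum*, 2024.

## Appendix A Lower bounds for algorithms with limited memory

### A.1 Hidden actions

Consider $n$ *contexts* and instances indexed by $\theta\in\{0,1,\dots,A\}^n$. Action $\theta_i$ is *special* in context $i$, and $\theta_i=0$ means that no action is. Under the prior $\lambda$, the coordinates are independent, equal to $0$ with probability $1/2$, and otherwise uniform in $[A]$.

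A *triple* is $(\theta,i,a)$ with $\theta_i=0$ and $a\in[A]$. We write $\theta'$ for $\theta$ with its $i$-th entry replaced by $a$. Let $\mathbf E$ denote the average over triples with the probability weights
$$\frac{2}{nA}\lambda(\theta)=\frac2n\lambda(\theta').\tag{5}$$
Assume that there are mutually orthogonal projectors $\Pi_{ia}$ such that every triple satisfies two conditions.

- **(Q)** For each type of query $O$, the operator $X=O_\theta^\dagger O_{\theta'}-I$ satisfies $X=\Pi_{ia}X\Pi_{ia}$ and $\|X\|\le\eta$.
- **(C)** A sample addresses at most one context-action pair. Its distributions $p,p'$ under $\theta,\theta'$ agree unless that pair is $(i,a)$, in which case $\|\sqrt p-\sqrt{p'}\|_2\le\eta$.

For a decision rule $\pi$ on contexts, let $\operatorname{miss}(\pi):=\frac1n\sum_{i:\theta_i\ne0}(1-\pi(\theta_i|i))$.

**Theorem 1.** *Suppose that the total cost of an algorithm with memory $d$ never exceeds $2^{-13}n$. Then the total variation distance between its transcripts under $\theta$ and $\theta'$ satisfies $\mathbf E[\mathrm{TV}]\le1/4$. If it outputs a decision rule $\pi$, then $\mathbb E[\operatorname{miss}(\pi)]\ge1/8$ for $\theta\sim\lambda$.*

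*Proof.* Defer the measurements inside each round to its end. Discarded systems are measured and recorded, and private coins are rounds with $q=0$. A round is then an isometry from $\mathbb C^d$ into $\mathbb C^d\otimes\mathcal K$, followed by a basis measurement of $\mathcal K$.

At each node $\omega$ of the transcript tree, the memory is therefore an unnormalised vector $\psi_\theta(\omega)\in\mathbb C^d$. The probability of reaching $\omega$ is $P_\theta(\omega)=\|\psi_\theta(\omega)\|^2$. A sample multiplies the vector by the square root of the probability of its outcome. Let $P(\omega)=\sum_\theta\lambda(\theta)P_\theta(\omega)$.

For a fixed triple, define
$$F(\omega):=|\langle\psi_\theta(\omega),\psi_{\theta'}(\omega)\rangle|,\qquad\Delta(\omega):=F(\omega)-\sum_{\omega'\text{ child of }\omega}F(\omega').$$
Call $\omega$ *alive* if $\|\psi_{\theta'}\|\le64\|\psi_\theta\|$ at $\omega$ and at all its ancestors. At the first node of a path that is not alive, $F\le P_{\theta'}/64$. Such nodes are disjoint events, so their values of $F$ sum to at most $1/64$. Since $F=1$ at the root and $F\le\sqrt{P_\theta P_{\theta'}}$, telescoping gives
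$$Z:=\sum_{\text{leaves }\omega}\sqrt{P_\theta(\omega)P_{\theta'}(\omega)}\ \ge\ 1-\frac1{64}-\sum_{\text{alive internal }\omega}\Delta(\omega).\tag{6}$$
We claim that every internal node satisfies
$$\mathbf E\big[\mathbf 1_{\omega\text{ alive}}\,\Delta(\omega)\big]\le\frac{128}{n}P(\omega)\operatorname{cost}(\omega).\tag{7}$$

**Samples.** By (C), $\Delta(\omega)=0$ unless the sample addresses $(i,a)$. If it does and $\omega$ is alive, then $\Delta(\omega)\le F(\omega)\eta^2/2\le32\eta^2P_\theta(\omega)$. Now (5) gives (7).

**Rounds, first term of (2).** Let the round make $q$ queries, and write $x=\eta q$, $\psi=\psi_\theta(\omega)$, $\psi'=\psi_{\theta'}(\omega)$, and $\Pi=\Pi_{ia}$. Let $W,W'$ be its isometries under $\theta,\theta'$, and let $W_k,W_k'$ be their parts before the $k$-th query. Applying (Q) one query at a time, as in [13, 14], gives for all $v,w\in\mathbb C^d$
$$|\langle Wv,W'w\rangle-\langle v,w\rangle|\le\eta\sum_{k\le q}\|\Pi W_kv\|\,\|\Pi W_k'w\|,\tag{8}$$
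$$\|(W_k'-W_k)v\|\le\eta\sum_{l<k}\|\Pi W_lv\|.\tag{9}$$
Inequality (9) includes $W_{q+1}=W$ and $W'_{q+1}=W'$. By the triangle inequality over measurement outcomes,
$$\Delta(\omega)\le|\langle\psi,\psi'\rangle|-|\langle W\psi,W'\psi'\rangle|.\tag{10}$$
The vector $W_k\psi$ depends only on $\theta$, and $W_k'\psi'$ only on $\theta'$. The two forms of (5) and the orthogonality of the projectors give
$$\mathbf E\|\Pi W_k\psi\|^2\le\frac{2P(\omega)}{nA},\qquad\mathbf E\|\Pi W_k'\psi'\|^2\le\frac{2P(\omega)}n.$$
By (8), (10), and Cauchy–Schwarz, the left side of (7) is at most $\frac2nP(\omega)\,x/\sqrt A$.

**Rounds, second term of (2).** Let $\omega$ be alive. If $\psi=0$, then $\Delta(\omega)=0$. Otherwise put $\phi=\psi/\|\psi\|$ and write $\psi'=\alpha\phi+w$ with $w\perp\phi$, so that $|\alpha|,\|w\|\le64\|\psi\|$. By (10),
$$\Delta(\omega)\le\|\psi\|\Big(|\alpha|\big(1-|\langle W\phi,W'\phi\rangle|\big)+|\langle W\phi,W'w\rangle|\Big).\tag{11}$$
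Using the Frobenius norm, define
$$y_k:=\|\Pi_{ia}W_k\phi\|,\qquad z_k:=\|\Pi_{ia}W_k(I-\phi\phi^\dagger)\|_F .$$
For fixed $\theta$, we have $\sum_{i,a}y_k^2\le1$ and $\sum_{i,a}z_k^2\le d-1$. Inequality (9) gives
$$1-|\langle W\phi,W'\phi\rangle|\le\tfrac12\|(W'-W)\phi\|^2\le\tfrac12\eta^2\sum_{k,l}y_ky_l.$$
It also gives $\|\Pi W_k'w\|\le\|w\|(z_k+\eta\sum_{l<k}z_l)$. Substitute the latter into (8) with $v=\phi$. Then (11) becomes
$$\Delta(\omega)\le64P_\theta(\omega)\Big(\tfrac12\eta^2\sum_{k,l}y_ky_l+\eta\sum_ky_kz_k+\eta^2\sum_{l<k}y_kz_l\Big).$$
By Cauchy–Schwarz, the sum of the bracket over $(i,a)$ is at most
$$\tfrac12x^2+x\sqrt{d-1}+\tfrac12x^2\sqrt{d-1}\le x\sqrt{d-1}+x^2\sqrt d.$$
Averaging with (5) completes the proof of (7).

**Conclusion.** The sum $\sum_\omega P(\omega)\operatorname{cost}(\omega)$ is the expected total cost, which is at most $2^{-13}n$. So (6) and (7) give $\mathbf E[Z]\ge1-1/32$. Since $\mathrm{TV}\le\sqrt{2(1-Z)}$, Jensen's inequality gives $\mathbf E[\mathrm{TV}]\le1/4$.

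In a random triple, $a$ is uniform and independent of $(\theta,i)$. The average of $\pi(a|i)$ is thus $1/A$ when the algorithm runs on $\theta$, and at most $1/A+1/4\le3/4$ when it runs on $\theta'$. By (5), the latter average equals $1-2\,\mathbb E[\operatorname{miss}(\pi)]$. ∎

### A.2 Hard MDPs

We use slowly mixing chains with a slightly biased action, in the style of [2, 3].

*Proof of Result 1.* Let $\rho=1/H$. There are $S-2$ *ordinary* states and two states $+$ and $-$. The reward is $1$ at $+$ and $0$ elsewhere. From an ordinary state, every action leads to a uniformly random ordinary state with probability $1-\rho$. A non-special action leads to each of $\pm$ with probability $\rho/2$. A special action leads to $\pm$ with probability $\rho(1\pm\epsilon)/2$. These two distributions satisfy
$$\|\sqrt p-\sqrt{p'}\|_2^2=\tfrac\rho2\big((\sqrt{1+\epsilon}-1)^2+(1-\sqrt{1-\epsilon})^2\big)\le\rho\epsilon^2=\eta^2,$$
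which is (C).

Let the oracle be block-diagonal in its address register. In the non-special blocks of ordinary states it applies a fixed unitary $U$ preparing $\sqrt p$. In the special blocks it applies $GU$, where $G$ rotates $\sqrt p$ to $\sqrt{p'}$ in their common plane and fixes the orthogonal complement. The blocks of $\pm$ do not depend on $\theta$. As $\|G-I\|\le\eta$, condition (Q) holds for forward, inverse, and controlled queries, with $\Pi_{ia}$ projecting onto the address of $(i,a)$.

By Theorem 1, it suffices to show in each setting that $n\ge N/16$ and that the loss is at least $\epsilon\operatorname{miss}(\pi)/48$. We use the standard identity that $V^*-V^\pi$ is the expected (discounted) sum, along $\pi$, of the gaps $V^*(s)-Q^*(s,a)$, where $Q^*$ is the optimal action-value function.

**Finite-horizon MDPs.** The states $\pm$ are absorbing, and episodes start at a fixed ordinary state. Let $\mathcal H=\{2,\dots,\lfloor H/2\rfloor+1\}$, so that $|\mathcal H|\ge H/3$. In the time-dependent case the contexts are the pairs $(h,s)$ with $h\in\mathcal H$ and $s$ ordinary. In the time-independent case they are the ordinary states, and $\pi(\cdot|s)$ is the average of $\pi_h(\cdot|s)$ over $\mathcal H$. In both cases $n\ge N/9$.

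At a step $h\in\mathcal H$, each ordinary state has probability $(1-\rho)^{h-1}/(S-2)\ge1/(2(S-2))$ under every policy. Missing a special action there has gap $\rho\epsilon(H-h)/2\ge\epsilon/8$. The loss is thus at least $\frac{|\mathcal H|}{H}\cdot\frac{\epsilon}{16}\operatorname{miss}(\pi)\ge\epsilon\operatorname{miss}(\pi)/48$.

**Discounted MDPs.** The contexts are the ordinary states, so $n\ge N/3$. Each of $\pm$ stays put with probability $1-\rho=\gamma$, and otherwise moves to a uniformly random ordinary state. The values of $+$ and $-$ differ by $1/(1-\gamma^2)\ge\Gamma/2$. A miss therefore has gap at least $\gamma\cdot\frac{\rho\epsilon}2\cdot\frac\Gamma2\ge\epsilon/8$.

The chain switches between ordinary and non-ordinary states with probability $\rho$ per step. From any start, the state after $j\ge1$ steps is thus ordinary with probability at least $\frac12(1-(1-2\rho)^j)\ge\frac12(1-\gamma^j)$, and it is then uniform. Since
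$$\sum_{j\ge1}\tfrac12\gamma^j(1-\gamma^j)=\frac{\gamma\Gamma}{2(1+\gamma)}\ge\frac\Gamma6,$$
the loss is at least $\epsilon\operatorname{miss}(\pi)/48$.

**Undiscounted MDPs.** Use the same transitions with $\rho=1/\Lambda$. The MDP is communicating. Every transition distribution dominates $\rho$ times the uniform distribution on ordinary states. Hence $\mathcal L$ is a $1$-stage $(1-\rho)$-span contraction, and $\operatorname{sp}(h^*)\le\Lambda$ by (1). The ordinary states have stationary mass $1/2$, spread uniformly. Balancing the flow at $+$ gives
$$g^\pi=\frac14\Big(1+\frac\epsilon n\sum_{i:\theta_i\ne0}\pi(\theta_i|i)\Big),$$
so the loss equals $\epsilon\operatorname{miss}(\pi)/4$. ∎

## Appendix B Algorithms with limited memory

We need four known subroutines.

**Fact 2** (Mean estimation [19]). *Given a state-preparation unitary for a random variable of unknown standard deviation $\sigma$, its mean can be estimated to within $\sigma/m$ with probability $0.9$ using $O(m)$ queries.*

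**Fact 3** (Search [20]). *Suppose an oracle flips the sign of exactly one of $m$ items. Then $O(\sqrt m)$ Grover iterations on an $m$-dimensional register find that item with probability at least $1/2$. With ancillas, a unitary circuit making $O(\sqrt m)$ controlled calls finds it with certainty.*

**Fact 4** (Probability to phase [21]). *Suppose a unitary, controlled on $|z\rangle$, sets a flag qubit with probability $p(z)$. Then $|z\rangle|\bar0\rangle\mapsto e^{ip(z)}|z\rangle|\bar0\rangle$ can be implemented to error $\xi$, on all superpositions of $z$, with $O(\log(1/\xi))$ calls to that unitary and its inverse.*

**Fact 5** (Signal processing [22]). *Let $P$ be a complex polynomial of degree $m$ with $|P|\le1$ on the unit circle. There is a one-qubit circuit $C(x)$, made of fixed gates and $m$ gates $\operatorname{diag}(e^{ix},1)$, with $\langle0|C(x)|0\rangle=P(e^{ix})$ for all $x$.*

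### B.1 Backward induction

Let $u_{H+1}=0$. For a fixed pair $(h,s)$ and an action $a$, let $\mu_a$ and $\sigma_a^2$ be the mean and variance of $r_h(s,a)+u_{h+1}(s')$ for $s'\sim p_h(\cdot|s,a)$. Put $e_a:=\epsilon(1+\sigma_a/\sqrt H)$. The next lemma is a version of the total-variance argument of [3, 8].

**Lemma 6.** *Let $\epsilon\in(0,1]$. Suppose that functions $u_h$ with values in $[0,H]$ and a deterministic policy $\pi$ satisfy, at every $(h,s)$,*
$$\max_a(\mu_a-e_a)\le u_h(s)\le\mu_{\pi_h(s)}+e_{\pi_h(s)}.\tag{12}$$
*Then $V_1^\pi\ge V_1^*-10\epsilon H$.*

*Proof.* Fix an initial state. Either follow $\pi$ and set $f_h=u_h$, or follow an optimal policy and set $f_h=H-u_h$. Let $\sigma_{(h)}$ and $e_{(h)}$ belong to the state-action pair visited at step $h$, and let $m_h=\mathbb E[f_{h+1}(s_{h+1})\mid s_h,a_h]$. In both cases (12) gives $f_h(s_h)\le m_h+1+e_{(h)}$.

Let $E=\mathbb E\sum_he_{(h)}$ and $\Sigma=\mathbb E\sum_h\sigma_{(h)}^2$. Cauchy–Schwarz gives $E\le\epsilon(H+\sqrt\Sigma)$. Shifting the summation index,
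$$\Sigma=\mathbb E\sum_h\big(f_{h+1}(s_{h+1})^2-m_h^2\big)\le H^2+\mathbb E\sum_h\big(f_h(s_h)^2-m_h^2\big)\le H^2+2H(H+E).$$
Hence $\Sigma\le5H^2+2H\sqrt\Sigma$, so $\sqrt\Sigma\le4H$ and $E\le5\epsilon H$. Summing (12) along the two policies yields $u_1\le V_1^\pi+5\epsilon H$ and $u_1\ge V_1^*-5\epsilon H$. ∎

To obtain (12), it suffices to have a procedure $\mathrm{Find}(v)$ with the following guarantee. It either returns an action with $\mu_a>v-e_a/2$, or correctly reports that $\mu_a<v+e_a/2$ for all $a$.

Indeed, start with $[v_0,v_1]=[0,H-h+1]$ and any action $\hat a$, and call $\mathrm{Find}$ at the midpoint $v$. If it returns an action, store that action as $\hat a$ and set $v_0=v$. Otherwise set $v_1=v$. This maintains
$$v_0\le\mu_{\hat a}+e_{\hat a}/2\qquad\text{and}\qquad v_1\ge\max_a(\mu_a-e_a/2).$$
Once $v_1-v_0\le\epsilon/2$, the choices $u_h(s)=v_0\in[0,H-h+1]$ and $\pi_h(s)=\hat a$ satisfy (12). Backward induction thus makes $\widetilde O(N)$ calls to $\mathrm{Find}$.

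### B.2 Finding an action above a threshold

*Proof of Result 2.* Let $\xi$ be a sufficiently small inverse polynomial in $S,A,H,1/\epsilon,1/\delta$.

**Scores.** We attach to each action a score $\alpha_a\in[0,1]$ such that
$$\mu_a\ge v+e_a/2\implies\alpha_a\ge0.9,\qquad\mu_a\le v-e_a/2\implies\alpha_a\le0.1.$$
For (a) and (b), estimate $\mu_a$ to within $\epsilon\sigma_a/(2\sqrt H)$ with probability $0.9$, and let $\alpha_a$ be the probability that the estimate is at least $v$. This takes $O(H/\epsilon^2)$ samples by Chebyshev's inequality, or $O(\sqrt H/\epsilon)$ queries by Fact 2.

For (c), let $\alpha_a=f(\mu_a/H)$, where $f$ is the indicator of the arc $[v/H,v/H+\pi]$ convolved with a Fejér kernel. An order $O(H/\epsilon)$ suffices for the kernel to have mass at least $0.9$ within distance $\epsilon/(2H)$ of zero. Then $f$ is a trigonometric polynomial with values in $[0,1]$, and both implications hold.

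**Tests.** Let $L=\lceil\log_2A\rceil$ and $c_j=0.9-0.4j/L$ for $0\le j\le L$. For $j<L$, let $g_j(\alpha)$ be the probability that $M$ coins of bias $\alpha$ have empirical mean at least $(c_j+c_{j+1})/2$. This is a polynomial of degree at most $M$. By Hoeffding's inequality, $M=O(L^2\log(1/\xi))$ ensures that $g_j\ge1-\xi$ on $[c_j,1]$ and $g_j\le\xi$ on $[0,c_{j+1}]$.

In (a) and (b), *test $j$* repeats the estimate $M$ times and accepts with probability $g_j(\alpha_a)$.

In (c), the function $g_j\circ f$ is a trigonometric polynomial of degree $m=O(MH/\epsilon)$ with values in $[0,1]$. Apply Fact 5 to $P(e^{ix})=e^{imx}g_j(f(x))$. The resulting *test $j$* acts on one qubit, uses $\widetilde O(H/\epsilon)$ gates $\operatorname{diag}(e^{i\mu_a/H},1)$, and accepts on outcome $0$, with probability $g_j(\alpha_a)^2$. One query suffices to set a flag with probability $\mu_a/H$. By Fact 4, each such gate, controlled on $a$, therefore takes one round of $O(\log(1/\xi))$ queries. Its ancillas return to $|\bar0\rangle$ up to error $\xi$ and can be discarded.

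For (a), run test $0$ on every action and return any accepted one. This implements $\mathrm{Find}$ with $\widetilde O(HA/\epsilon^2)$ samples.

**Isolation.** In (b) and (c), a test with an uncertain outcome would entangle the memory with its workspace. We remove such actions by random subsampling, following [16].

> **Algorithm 1** $\mathrm{Find}(v)$
>
> For each $0\le j<L$ and $k\in[L+1]$, repeat $O(\log(1/\xi))$ times:
> 1. Put each action in a set $B$ independently with probability $2^{-k}$.
> 2. Search as described below, assuming that test $j$ accepts exactly one action of $B$ and rejects the others.
> 3. Run test $j$ afresh on each candidate found, and return the candidate if it is accepted.
>
> If nothing was returned, report that no action was found.

An action with $\alpha_a\le0.1$ passes step 3 with probability at most $\xi$, apart from implementation error. It remains to show that an action is returned when some $\alpha_a\ge0.9$.

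Let $n_j=|\{a:\alpha_a\ge c_j\}|$. As $n_0\ge1$ and $n_L\le2^L$, some $j<L$ has $n_{j+1}\le2n_j$. Choose $k$ with $1/4<2^{-k}n_{j+1}\le1/2$. With probability
$$n_j2^{-k}(1-2^{-k})^{n_{j+1}-1}\ge\tfrac18\cdot\tfrac12,$$
one action $a^*\in B$ has score at least $c_j$ and all others in $B$ have score below $c_{j+1}$. On this event, run test $j$ coherently, flip the sign if it accepts and $a\in B$, and undo the test. Up to error $O(\sqrt\xi)$, this *reflection* flips the sign of $a^*$ alone and restores the workspace.

**Search for (b).** Split the actions into $D$ blocks of size $\lceil A/D\rceil$, padded with unmarked items, and let the memory hold a block index. In one round, run the exact search of Fact 3 in the indexed block, apply the reflection to its output, and undo the search. This flips the sign of the block containing $a^*$, fixes all other blocks, and restores the workspace. It uses $O(\sqrt{A/D})$ reflections, hence $\widetilde O(\sqrt{HA/D}/\epsilon)$ queries.

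Grover search on the memory finds the right block with probability at least $1/2$ in $O(\sqrt D)$ rounds. One more round finds $a^*$ and tests it.

**Search for (c).** Split the actions into $O(A/D)$ groups of size at most $\lfloor D/2\rfloor$, and run Grover search on each group in turn. The memory holds a position in the group and the test qubit, so its dimension is at most $d$. The $O(A/\sqrt D)$ reflections and final tests take $\widetilde O(HA/(\epsilon\sqrt D))$ rounds.

In both cases, with ideal operations, each trial with the right $(j,k)$ finds $a^*$ with probability at least $1/32$. Implementation errors add up over polynomially many operations, whose number depends only polylogarithmically on $1/\xi$. So $\xi$ can be chosen to make all $\widetilde O(N)$ calls to $\mathrm{Find}$ correct with probability $1-\delta$. Lemma 6 completes the proof. ∎

### B.3 Unstructured search

*Proof of Result 3.* The search oracle satisfies (Q) with $n=1$ and $\eta=2$. By (2), an algorithm with $Q$ queries in rounds of at most $q$ has cost at most $Q\min\{2/\sqrt A,\ 6q\sqrt d/A\}$. Error $1/3$ requires $\mathrm{TV}\ge1/3$ for every marked item, so Theorem 1 forces this cost above $2^{-13}$. This proves the lower bound.

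For the upper bound, if $q^2d>A$, first decrease $q$ and $d$ until $q^2d=\Theta(A)$. Split the items into $O(A/(q^2d))$ groups, each consisting of $d$ blocks of size $\Theta(q^2)$. Choose the block size so that the round in the search for (b) makes at most $q$ queries, with singleton blocks when $q$ is small. Run that search twice on each group and verify its output. This takes $O(q\sqrt d)$ queries per group and has one-sided error at most $1/4$. ∎
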